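\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{Sharp bounds for deep ReLU approximation\\ of Sobolev classes, uniformly in the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schneider, Ullrich, and Vyb\'\i ral approximated the Sobolev classes $W^s([0,1]^d)$, $0<s<1$, by deep ReLU networks with constants independent of $d$. Higher smoothness and the super-convergence of deep networks were left open. We obtain both, together with a matching lower bound. For every $s>0$, networks of width $W\ge d+C_s$ and depth $L\ge C_s$ with weights in $[-1,1]$ have the same worst-case $L_2$-error as the best linear method of rank $W^2L^2\log W$, up to a factor bounded in terms of $s$ alone. This factor tends to one if $d\to\infty$ and the size of the network grows faster than any power of $d$. We also obtain a super-convergent rate for Barron classes, again with constants independent of $d$.

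\medskip
\emph{MSC2020:} 68T07, 41A25, 41A46, 41A63.
\end{abstract}

\section{Introduction}

Schneider, Ullrich, and Vyb\'\i ral \cite{SUV} studied how well artificial neural networks (ANNs) with the activation function $\ReLU(x)=\max\{x,0\}$ approximate periodic functions of many variables. To describe their result, we write $|k|$ for the Euclidean norm, $e(t):=e^{2\pi it}$, and $\log:=\log_2$. The Sobolev class $W^s([0,1]^d)$ and the Barron class $\BB^s([0,1]^d)$ consist of the real-valued functions $f(x)=\sum_{k\in\Z^d}\hat f(k)e(k\cdot x)$ for which
\[
\|f\|_{W^s}^2:=\sum_{k}\max\{1,|k|\}^{2s}|\hat f(k)|^2
\qquad\text{or}\qquad
\|f\|_{\BB^s}:=\sum_{k}\max\{1,|k|\}^{s}|\hat f(k)|,
\]
respectively, is finite. Let $\Upsilon_d^{W,L}$ be the set of functions on $\R^d$ generated by feed-forward ReLU networks with $L$ hidden layers of $W$ neurons. Let $\Upsilon_{d,1}^{W,L}$ be the subset generated with all weights and biases in $[-1,1]$. Both sets increase with $W$ and $L$. We put
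\[
E(W,L):=\sup_{\|f\|_{W^s}\le1}\ \inf_{\cN\in\Upsilon_{d,1}^{W,L}}\|f-\cN\|_2
\]
and write $E^*(W,L)\le E(W,L)$ for the same quantity with $\Upsilon_d^{W,L}$. Finally, let
\[
Z(R,d):=\{k\in\Z^d:|k|\le R\},\qquad N(R,d):=\#Z(R,d).
\]

It is shown in \cite{SUV} that, for $0<s<1$, the piecewise linear system of \cite{DD,SV} is a Riesz basis of $W^s([0,1]^d)$ with constants independent of $d$. As a consequence,
\begin{equation}\label{eq:SUV}
E^*(W,L)\le C_sR^{-s}\qquad\text{for}\quad W=4N(R,d),\quad L\asymp\log(2R),\quad 0<s<1.
\end{equation}
For fixed $d$, much smaller networks suffice. By bit extraction one reaches the rate $(WL)^{-2s/d}$, see \cite{Siegel,Yang}, which is known as \emph{super-convergence}. The constants in these results depend on $d$ in an unspecified way. It is asked in \cite{SUV} whether the approach behind \eqref{eq:SUV} can be extended to cover super-convergence and higher smoothness.

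\medskip

The aim of this paper is to determine $E(W,L)$ for all $s>0$, uniformly in $d$. For real $n>0$ let
\[
r_d(n):=\min\{R\ge1:N(R,d)\ge n\},\qquad a_n:=r_d(n)^{-s}.
\]
If $n$ is an integer, then $a_n$ is the $n$-th approximation number of the embedding $W^s\hookrightarrow L_2$, that is, the error of the best linear method of rank less than $n$. Our main result, Theorem~\ref{thm:main}, states that for all $W\ge d+C_s$ and $L\ge C_s$
\begin{equation}\label{eq:intro}
\left|\ln\frac{E(W,L)}{a_n}\right|\ \le\ C_s\,\frac{\log(2d)}{\min\{d,\log n\}},
\qquad\text{where}\quad n=W^2L^2\log W.
\end{equation}
The right-hand side never exceeds $C_s$, and it tends to zero if $d\to\infty$ and $\log(WL)/\log d\to\infty$. So \eqref{eq:intro} gives the order of the error in every dimension and the leading constant in high dimensions. In the terms of \eqref{eq:SUV}, the number of neurons drops to $\sqrt{N(R,d)}$ times a polynomial in $d$, and they may be distributed freely between width and depth.

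\medskip

The Riesz basis property fails for $s\ge1$, see Remark~\ref{rem:riesz}, so we work with trigonometric polynomials directly. The difficulty is to lose neither a factor $C^d$ nor a factor $\log n$ in the size of the network. If the degree $R$ is at most polynomial in $d$, we use a nonlocal construction. We write the trigonometric polynomial as a quadratic form in about $\sqrt{N(R,d)}$ ridge functions, and we evaluate this form with a nearly linear number of neurons. For larger $R$ we use local Fourier expansions with bounded redundancy and store their coefficients in bit strings of variable length.

Section~\ref{sec:tools} contains the network constructions. Section~\ref{sec:approx} applies them to Sobolev and Barron classes, and Section~\ref{sec:disc} compares the results with the literature.

\section{Computing with ANNs of given width and depth}\label{sec:tools}

In this section $w,\ell\ge16$ are integers, which play the roles of width and depth, and
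\[
\mu:=\max\{w,\ell\},\qquad \kappa:=\lceil\mu^{1/8}\rceil,\qquad \nu:=w^2\ell^2\log w\le\mu^5 .
\]
The $\cO$-constants in the conclusion of a statement depend only on those in its hypotheses. In Section~\ref{sec:approx} they depend only on $s$. They never depend on $d$.

\subsection{Programs}

It is convenient to describe networks as short programs.

\begin{dfn}
A \emph{step} is a map $y\mapsto Ay+b+A'\,\ReLU(A''y+b')$ between Euclidean spaces. The coordinates of its input and output are \emph{registers}. Its \emph{size} is the number of rows of $A''$, and its \emph{height} is the maximum of $2$ and the moduli of the entries of $A,A',A''$. A map is \emph{admissible} if, on its domain, it is a composition of $\cO(\ell)$ steps of size $\cO(w)$ with at most $d+\cO(w)$ registers, such that the product of the heights, all biases, and all values of the registers are bounded by $w^{\cO(\ell)}$.
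\end{dfn}

The $d$ additional registers hold the argument of the function to be approximated. A bounded number of admissible programs can be run one after another, keeping their results. Note also that $\mu^{\cO(1)}\le w^{\cO(\ell)}$. The first lemma trades large weights for depth, as is done in \cite{EPGB,OB}.

\begin{lem}\label{lem:net}
Let $X\subset[0,1]^d$ and $U\le\mu^{\cO(1)}$, and let $F\colon X\to[-U,U]$ be admissible. Then there is $\cN\in\Upsilon_{d,1}^{W,L}$ with $W=d+\cO(w)$ and $L=\cO(\ell)$ such that $\cN=F$ on $X$ and $|\cN|\le U$ everywhere.
\end{lem}

\begin{proof}
Let $Y$ bound the values of the registers. A step with input $y$ is represented by a hidden layer with the neurons $\ReLU(y_i+Y)$ and $\ReLU(A''y+b')$. On $X$, the output of the step is an affine function of this layer. We append the truncation $u\mapsto\ReLU(u+U)-\ReLU(u-U)-U$. This gives a network $\cN$ with the required values and of width $W=d+\cO(w)$, where we may assume $W\ge w$.

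Each weight matrix arises from at most two consecutive steps. Hence the entries of the $j$-th matrix, $j\ge0$, are bounded by numbers $B_j\ge1$ with $\prod_jB_j\le W^{\cO(\ell)}$. The biases are bounded by some $1\le B\le W^{\cO(\ell)}$. We divide the output of the $j$-th affine map by $BB_0\cdots B_j$. By positive homogeneity, we obtain a network with parameters in $[-1,1]$ that generates $\cN/S$, where $1\le S\le W^{\cO(\ell)}$. A layer with $\lfloor W/2\rfloor$ copies of each of $\ReLU(u)$ and $\ReLU(-u)$ multiplies $u$ by any prescribed factor in $[1,\lfloor W/2\rfloor]$, using weights in $[-1,1]$. Thus $\cO(\ell)$ further layers restore $\cN$.
\end{proof}

We use two identities throughout. For $t\in\Z$ and $|u|\le U$,
\begin{equation}\label{eq:gate}
u\cdot\one[t\ge0]=\ReLU\bigl(u+U(2t+1)\bigr)-\ReLU\bigl(U(2t+1)\bigr).
\end{equation}
So four neurons multiply $u$ by the indicator that the integer $t$ lies in a given interval. We call this a \emph{gate}. Here $u$ and $t$ may be affine functions of the registers. Next, for $0<\gamma\le1$ let $X_\gamma:=\{y\ge0:y-\lfloor y\rfloor\le1-\gamma\}$. For $y\in X_\gamma$ and $a\in\Z$,
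\begin{equation}\label{eq:ramp}
\one[y\ge a]=\gamma^{-1}\bigl(\ReLU(y-a+\gamma)-\ReLU(y-a)\bigr).
\end{equation}
Part (i) of the next lemma is the usual digit extraction \cite{BMM}. Part (ii) follows the idea of the CORDIC algorithm \cite{Volder}.

\begin{lem}\label{lem:digits}
Let $K\ge2$ and $r\ge1$ be integers, $c\in\mathbb C$, and $\theta\in\R$. The maps
\begin{itemize}
\item[(i)] $y\mapsto\lfloor y\rfloor$ on $X_\gamma\cap[0,K^r)$,
\item[(ii)] $t\mapsto\Re(c\,e(\theta t))$ on $\Z\cap[0,K^r)$
\end{itemize}
are computed by $\cO(r)$ steps of size $\cO(K)$ with $\cO(1)$ registers. The heights, biases, and values are bounded by $(K^r/\gamma)^{\cO(1)}$ in (i) and by $(K^r(1+|c|))^{\cO(1)}$ in (ii).
\end{lem}

\begin{proof}
We go through $i=r-1,\dots,0$. In (i) we compute $K^i\sum_{a=1}^{K-1}\one[y\ge aK^i]$ by \eqref{eq:ramp}, subtract it from $y$, and add it to the result. This does not change the fractional part of $y$. In (ii) we keep $c$ in two registers and replace $(t,c)$ by
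\[
\sum_{a=0}^{K-1}\one[aK^i\le t<(a+1)K^i]\cdot\bigl(t-aK^i,\ c\,e(\theta aK^i)\bigr),
\]
which takes $3K$ gates.
\end{proof}

For the rest of this section we assume that $d\le\kappa$, and we put $G_q:=\{0,\dots,q-1\}^d$ for an integer $q\le\mu^{\cO(1)}$. We call a function \emph{elementary} if it is computed by $\cO(1)$ steps of size $\cO(\kappa)$ that use $\cO(1)$ registers besides those they only read, with all heights, biases, and values bounded by $\mu^{\cO(1)}$. By Lemma~\ref{lem:digits} with $K=\kappa$, the following functions are elementary, provided that all numbers involved, including $1/\gamma$, are bounded by $\mu^{\cO(1)}$:
\begin{itemize}
\item the integer part on $X_\gamma$;
\item the quotient and remainder of $t\in\N_0$ on division by a fixed $m\in\N$, since $t/m\in X_{1/m}$;
\item $z\mapsto\Re(c\,e(k\cdot z/q))$ on $G_q$ for $k\in\Z^d$, where we take $t=k\cdot z+q\|k\|_1$.
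\end{itemize}
An elementary function remains elementary when it is passed through a bounded number of gates with parameters bounded by $\mu^{\cO(1)}$.

\begin{lem}\label{lem:grid}
(i) A sum of $\cO(\kappa^3)$ elementary functions is admissible.

(ii) Let $F\colon G_q\to[-U,U]$ be admissible, and let $U,1/\eps\le\mu^{\cO(1)}$. Then there is $\cN\in\Upsilon_{d,1}^{W,L}$ with $W=d+\cO(w)$ and $L=\cO(\ell)$ such that $\|\cN-F(\lfloor q\,\cdot\rfloor)\|_2\le\eps$.
\end{lem}

\begin{proof}
(i) The summands have $\cO(\kappa^4)=\cO(\sqrt\mu)$ neurons altogether. If $w\ge\ell$, we compute them in parallel, in $\cO(1)$ steps of height $w^{\cO(1)}$. If $w<\ell$, we compute them one after another and one neuron at a time, collecting the contributions in $\cO(1)$ spare registers. This takes $\cO(\sqrt\ell)$ steps of height $\ell^{\cO(1)}$, so the product of the heights is $2^{\cO(\ell)}$.

(ii) In the same way we replace each $x_i$ by $\lfloor qx_i\rfloor$. This is admissible on the set of $x\in[0,1)^d$ with $qx_i\in X_\gamma$ for all $i$, whose complement has measure at most $d\gamma$. We compose with $F$ and apply Lemma~\ref{lem:net}. The error is at most $2U\sqrt{d\gamma}$, which is below $\eps$ for a suitable $\gamma\ge\mu^{-\cO(1)}$.
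\end{proof}

\subsection{Quadratic forms}

The next lemma evaluates a form with $m^2$ coefficients by little more than $m$ neurons. Many entries of a matrix-vector product are accumulated in a single register. This is a variant of Kronecker substitution. A related packing of several numbers into one neuron is used in \cite{VYS}.

\begin{lem}\label{lem:quad}
Let $m,B\in\N$ with $m\le2^B\le\mu^{\cO(1)}$. For $1\le i\le m$ let $\chi_i(z)=\one[k_i\cdot z=t_i]$, where $t_i$ and the entries of $k_i$ are integers of modulus at most $2^B$. Let $c_{ij}\in\N_0$ satisfy $\sum_jc_{ij}<2^B$ for all $i$. If $\nu\ge4m^2B^5$, then $\sum_{i,j}c_{ij}\chi_i\chi_j$ is admissible on $G_q$.
\end{lem}

\begin{proof}
The form equals $\sum_iv_i\chi_i$, where $v_i:=\sum_jc_{ij}\chi_j\in\{0,\dots,2^B-1\}$. If $w\ge m$, we compute all $\chi_j$ in one step and all $v_i\chi_i$ by gates in a second step. Both steps have height $2^{\cO(B)}\le\mu^{\cO(1)}$.

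Let $w<m$. Then $\log w\le B$, hence $w\ell\ge2mB^2$ and $T:=\lceil m/w\rceil\le\ell/B^2$. After adding zero terms, we write the index $i$ as a pair $(a,t)$ with $1\le a\le w$ and $1\le t\le T$. With $D:=2^{B+1}$ we put
\[
y_a:=\sum_{t=1}^Tv_{(a,t)}D^{-t}=\sum_j\Bigl(\sum_{t=1}^Tc_{(a,t),j}D^{-t}\Bigr)\chi_j .
\]
These are $w$ fixed linear combinations of the $\chi_j$. We obtain all of them in $T$ steps, evaluating $w$ of the $\chi_j$ in each step.

Now $Dy_a$ has the integer part $v_{(a,1)}$. Its fractional part is at most $(2^B-1)/(D-1)<1/2$ and encodes $v_{(a,2)},\dots,v_{(a,T)}$ in the same way. Lemma~\ref{lem:digits}(i) with $K=2$ and $\gamma=1/2$ separates the two parts in $\cO(B)$ steps, for all $a$ in parallel. We add $\sum_av_{(a,1)}\chi_{(a,1)}$ to the result by $w$ gates and continue with the fractional parts. After $T$ rounds we have used $\cO(TB)$ steps of size $\cO(w)$ and height $2^{\cO(B)}$. The product of the heights is $2^{\cO(TB^2)}\le2^{\cO(\ell)}$.
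\end{proof}

\subsection{Tables}

It is known that an ANN can store about $\nu$ bits and return any one of them \cite{BHLM,SYZ}. We need to read a long string of bits at the same cost.

\begin{lem}\label{lem:table}
Let $\beta_{j,i}\in\{0,1\}$ for $0\le j<I$ and $1\le i\le K$, where $K=\cO(\kappa)$ and $IK=\cO(\nu)$. Let each of $\Phi_1,\dots,\Phi_K$ be a sum of $\cO(\kappa^2)$ elementary functions of $d+\cO(1)$ registers $y$. Then $(j,y)\mapsto\sum_i\beta_{j,i}\Phi_i(y)$ is admissible.
\end{lem}

\begin{proof}
\emph{Step 1.} As in \cite{SS}, we encode a bit string $\sigma$ by the \emph{word} $\omega=\sum_{t\ge1}\sigma_t4^{-t}\in[0,1/3]$. The map $\omega\mapsto4^b\omega-\lfloor4^b\omega\rfloor$ deletes the first $b$ bits. By \eqref{eq:ramp} with $\gamma=1/2$, it is one step of size and height $\cO(4^b)$. Moreover, $\sigma_1=\lfloor4\omega\rfloor$. We fix $b:=\lfloor\frac14\log w\rfloor\ge\frac18\log w$, so that $4^b\le\sqrt w$.

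Let $T:=K$ if $w\ge\ell$ and $T:=1$ if $w<\ell$, and let $K':=K/T$. Then $T=\cO(\sqrt w)$ and $K'=\cO(\ell)$. We cut the table into blocks of $H:=\lceil b\ell/K'\rceil$ consecutive rows, filling up with zeros where necessary. A block is stored as $T$ words of length $HK'=\cO(b\ell)$. These encode its columns if $w\ge\ell$, and the concatenation of its rows if $w<\ell$. The number of blocks is at most $1+IK/(Tb\ell)=\cO(w^2\ell/T)$.

\emph{Step 2.} By elementary divisions we write
\[
j=H(a+wc)+h,\qquad 0\le h<H,\quad 0\le a<w,\quad 0\le c=\cO(w\ell/T).
\]
One step gives the $w$ numbers $u_{a'}=\one[a=a']$. If $\omega_{a,c,t}$ denotes the $t$-th word of block $a+wc$, then
\[
\omega_{a,c,t}=\sum_{c'}\one[c=c']\sum_{a'}\omega_{a',c',t}\,u_{a'},\qquad t=1,\dots,T.
\]
This takes one gate with $U=1$ for each of the $\cO(w\ell)$ pairs $(c',t)$. We evaluate $w$ gates at a time and obtain all $T$ words in $\cO(\ell)$ steps of height $\cO(1)$.

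\emph{Step 3.} We delete the first $hK'$ bits of each word. To this end, write $hK'=bh_1+h_0$ with $0\le h_0<b$ and $h_1=\cO(\ell)$. In the $i$-th of $\cO(\ell)$ rounds we delete $b$ bits, and gates select the new word if $i\le h_1$ and the old one otherwise. Then we compute the words with $0,1,\dots,b-1$ further bits deleted and select the one given by $h_0$. All these steps have size $\cO(T4^b)=\cO(w)$ and height $\cO(\sqrt w)$.

If $w\ge\ell$, the first bits of the $K$ words are now $\beta_{j,1},\dots,\beta_{j,K}$. We read them in one step and apply Lemma~\ref{lem:grid}(i). If $w<\ell$, they are the first $K$ bits of the only word. We then run the sequential program from the proof of Lemma~\ref{lem:grid}(i), and we read and delete one bit before we start with each $\Phi_i$.
\end{proof}

\begin{lem}\label{lem:var}
Let $K\le\kappa$, and let each of $\phi_1,\dots,\phi_K$ be a sum of at most $\kappa$ elementary functions on $G_q$. For $0\le m<I$ let $\sigma^m$ be a bit string of length $\lambda_m\le K$. Assume that $\sum_m\lambda_m\le S$ and $I\log S\le S$ for some $2\le S\le\nu$. Then $(m,z)\mapsto\sum_{i\le\lambda_m}\sigma_i^m\phi_i(z)$ is admissible.
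\end{lem}

\begin{proof}
Let $\sigma$ be the concatenation of the strings, followed by zeros, and let $p_m:=\sum_{m'<m}\lambda_{m'}$. The integers $p_m$ and $\lambda_m$ have at most $1+\log S=\cO(\kappa)$ binary digits. We compute them from $m$ by Lemma~\ref{lem:table} with $\Phi_i=2^{i-1}$. Then we write $p_m=jK+h$ with $0\le h<K$. We apply Lemma~\ref{lem:table} once more, to the table with the rows $(\sigma_{jK+1},\dots,\sigma_{jK+2K})$, $0\le j\le S/K$, and to
\[
\Phi_{i'}(h,\lambda_m,z):=\sum_{i=1}^K\one[h=i'-i]\,\one[i\le\lambda_m]\,\phi_i(z),\qquad 1\le i'\le2K.
\]
The result is $\sum_{i\le\lambda_m}\sigma_{p_m+i}\phi_i(z)$.
\end{proof}

\section{Approximation by ANNs}\label{sec:approx}

The main results of this section are Theorems~\ref{thm:size}, \ref{thm:main}, and~\ref{thm:barron}. We begin with some facts about the sets $Z(R,d)$.

\subsection{Lattice points}

Let $v_d$ be the volume of the Euclidean unit ball. Placing a unit cube around each lattice point shows that
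\begin{equation}\label{eq:vol}
v_d(t-\sqrt d/2)^d\le N(t,d)\le v_d(t+\sqrt d/2)^d,\qquad t\ge\sqrt d/2.
\end{equation}
In particular, $\frac12v_dt^d\le N(t,d)\le2v_dt^d$ for $t\ge d^{3/2}$. For $R\ge1$ we also have the rough bounds
\begin{equation}\label{eq:rough}
\max\bigl\{2d+1,\ R,\ (R/\sqrt d)^d\bigr\}\le N(R,d)\le(3R)^d .
\end{equation}
We regard $\Z^0$ as a single point, so that $N(t,0)=1$. Taking Cartesian products gives
\begin{equation}\label{eq:prod}
N(t,j)\,N(t',d-j)\le N\bigl(\sqrt{t^2+t'^2},d\bigr),\qquad 0\le j\le d.
\end{equation}
The next lemma is a multivariate form of the splitting of exponents used by Paterson and Stockmeyer \cite{PS}.

\begin{lem}\label{lem:split}
For $R\ge1$ there is $A\subset Z(R,d)$ with $Z(R,d)\subset A+A$ and $\#A\le4dR\sqrt{N(R,d)}$.
\end{lem}

\begin{proof}
Let $N=N(R,d)$ and $A_j:=\{a\in Z(R,j):N(|a|,j)\le\sqrt N\}$. Looking at an element of largest norm, we see that $\#A_j\le\sqrt N$. Given $k\in Z(R,d)$, let $j\in\{0,\dots,d-1\}$ be maximal with $(k_1,\dots,k_j)\in A_j$. Put $a=(k_1,\dots,k_{j+1})$ and $b=(k_{j+2},\dots,k_d)$. Then $b\in A_{d-j-1}$. This is trivial for $j=d-1$, and otherwise it follows from $N(|a|,j+1)>\sqrt N$ and \eqref{eq:prod}. We have $k=(a,0)+(0,b)$. For each $j$, at most $(2R+1)\sqrt N$ vectors $a$ and at most $\sqrt N$ vectors $b$ occur.
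\end{proof}

K\"uhn, Mayer, and T.~Ullrich \cite{KMU} determined the order of the approximation numbers uniformly in $d$. In our notation, their result reads
\begin{equation}\label{eq:KMU}
r_d(n)^2\asymp1+d\,\Theta\Bigl(\frac{\log n}{d}\Bigr),\quad n\ge2,\qquad
\Theta(x):=\begin{cases}x/\log(1+1/x),&0<x\le1,\\ 4^{x-1},&x\ge1,\end{cases}
\end{equation}
with absolute constants. The function $\Theta$ is increasing and satisfies $\Theta(x+\min\{1,x\})\le16\,\Theta(x)$. We need a finer statement on the growth of $r_d$. For $n\ge2d$ let
\[
\tau(n):=\frac{\log(2d)}{\min\{d,\log n\}}\in[1/d,\,1].
\]

\begin{lem}\label{lem:slow}
There is an absolute constant $c$ such that $r_d(2dn)\le(1+c\,\tau(n))\,r_d(n)$ for all $n\ge2d$.
\end{lem}

\begin{proof}
Let $R=r_d(n)$, $\tau=\tau(n)$, $x=(\log n)/d$, and $h=\lceil\tau d\rceil\le\min\{d,2\tau d\}$. The Loomis--Whitney inequality \cite{LW} gives $N(R,j)^{j-1}\le N(R,j-1)^j$, and therefore $N(R,d-h)\ge n^{1-h/d}$. With $t:=r_h(2d\,n^{h/d})$, it follows from \eqref{eq:prod} that $r_d(2dn)^2\le R^2+t^2$.

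By the choice of $h$, we have $h^{-1}\log(2d\,n^{h/d})\le x+\min\{1,x\}$. We apply \eqref{eq:KMU} in the dimensions $h$ and $d$ and obtain $t^2=\cO(1+h\Theta(x))=\cO(1+\tau R^2)$. Finally, every $k\in Z(R,d)$ satisfies $\|k\|_1\le R^2$. Hence $n\le(2d+1)^{R^2}\le(2d)^{2R^2}$, which gives $1\le2\tau R^2$. Thus $t^2=\cO(\tau R^2)$.
\end{proof}

\subsection{Trigonometric polynomials}

Let $V_R$ be the space of real trigonometric polynomials with frequencies in $Z(R,d)$. Its dimension is $N(R,d)$. We shall use Kashin's theorem \cite{Kashin} in its dual form. There is an absolute constant $c_*$ such that every real Hilbert space of dimension $K$ has two orthonormal bases $u_1,\dots,u_K$ and $u_{K+1},\dots,u_{2K}$ for which each element $h$ can be written as
\begin{equation}\label{eq:kashin}
h=\sum_{i=1}^{2K}\alpha_iu_i\qquad\text{with}\quad\max_i|\alpha_i|\le c_*\|h\|/\sqrt K .
\end{equation}
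The use of \eqref{eq:kashin} for quantization is due to Lyubarskii and Vershynin \cite{LV}.

\begin{prop}\label{prop:trig}
For $s>0$ there is a constant $C_1$ with the following property. Let $d\in\N$, $R\ge1$, and let $w,\ell\ge16$ be integers with $w^2\ell^2\log w\ge(2d)^{C_1}N(R,d)$. Then for every $g\in V_R$ with $\|g\|_{W^s}\le1$ there is $\cN\in\Upsilon_{d,1}^{W,L}$ with $W=d+\cO(w)$ and $L=\cO(\ell)$ such that $\|g-\cN\|_2\le R^{-s}/d$.
\end{prop}

\begin{proof}
Let $N=N(R,d)$ and $\eps=R^{-s}/d$. We take $C_1\ge40$, so that $d\le\kappa$. By \eqref{eq:rough}, the numbers $d$, $R$, and $1/\eps$ are bounded by $N^{\cO(1)}\le\mu^{\cO(1)}$. Step~1 treats $R\le(2d)^{C_0}$, for any $C_0$. Steps~2--5 treat $R>(2d)^{C_0}$ for a sufficiently large $C_0=C_0(s)$, and their $\cO$-constants do not depend on $C_0$. The constant $C_1$ is chosen last.

\medskip
\emph{Step 1. Small degree.} Let $R\le(2d)^{C_0}$ and $q:=\lceil20R\sqrt d/\eps\rceil\le(2d)^{\cO(1)}$. The frequencies of $g$ are distinct modulo $q$. By the discrete Parseval identity,
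\begin{align*}
\|g-g(\lfloor q\,\cdot\rfloor/q)\|_2^2
&=\int_{[0,1]^d}q^{-d}\sum_{z\in G_q}\Bigl|g\Bigl(\frac{z+u}q\Bigr)-g\Bigl(\frac zq\Bigr)\Bigr|^2du\\
&=\int_{[0,1]^d}\sum_k|\hat g(k)|^2\,|e(k\cdot u/q)-1|^2\,du
\le\Bigl(\frac{2\pi R\sqrt d}{q}\Bigr)^2\le\Bigl(\frac\eps3\Bigr)^2 .
\end{align*}
With $A$ from Lemma~\ref{lem:split}, we write $g(x)=\sum_{a,b\in A}g_{ab}\,e(a\cdot x)e(b\cdot x)$, where $|g_{ab}|\le1$. For $a\in A$ and integers $|t|\le dRq$ let $\chi_{(a,t)}(z):=\one[a\cdot z=t]$. The number of these functions is $m\le(2d)^{\cO(1)}\sqrt N$. On $G_q$ their sum equals $\#A$, and
\[
g(z/q)=\sum_{(a,t)}\sum_{(b,t')}\Re\bigl(g_{ab}\,e((t+t')/q)\bigr)\,\chi_{(a,t)}(z)\,\chi_{(b,t')}(z).
\]
Let $S:=\lceil3m^2/\eps\rceil$. We round each coefficient of this form to a number $c_{ij}/S-1$ with $c_{ij}\in\{0,\dots,2S\}$. Then
\[
F(z):=S^{-1}\sum_{i,j}c_{ij}\chi_i(z)\chi_j(z)-(\#A)^2
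\]
differs from $g(z/q)$ by at most $\eps/3$. Put $B:=\lceil\log(2Sm+1)\rceil$. Then $dRq\le m\le2^B\le N^{\cO(1)}$, and \eqref{eq:rough} gives $B=\cO(d\log(3R))\le(2d)^{\cO(1)}$. Hence $4m^2B^5\le(2d)^{\cO(1)}N\le\nu$ if $C_1$ is large. By Lemma~\ref{lem:quad}, $F$ is admissible. Lemma~\ref{lem:grid}(ii) with accuracy $\eps/3$ finishes this case.

\medskip
\emph{Step 2. Localization.} From now on $R>(2d)^{C_0}$. We put
\[
P:=\lceil R^{199/200}\rceil,\qquad \rho:=R/P,\qquad M:=\lceil(1+1/d)P\rceil .
\]
Then $\frac12R^{1/200}\le\rho\le R^{1/200}$. If $C_0$ is large, then $\sqrt\rho$ exceeds any prescribed multiple of $d^3\log R$, and
\begin{equation}\label{eq:par}
M\le2P,\qquad (M/P)^d\le(1+2/d)^d\le8,\qquad N\ge R^{d/2}.
\end{equation}
We divide the torus $[0,1)^d$ into $M^d$ half-open cubes $Q$ of side $1/M$ and write $\mathbb E$ for the average over these cubes. Let $Q^*$ be the half-open cube of side $1/P$ with the same center as $Q$. With $D:=4dP$, it extends beyond $Q$ by at least $1/D$ on each side. Every point lies in at most $2^d$ of the cubes $Q^*$.

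For $p\in\N$ let $\mathcal K$ be the multiple of $\bigl(\sin(\pi Dt)/(D\sin\pi t)\bigr)^{2p}$ with integral one. It is a non-negative trigonometric polynomial of degree less than $pD$. The quotient in brackets is at least $2/\pi$ for $|t|\le1/(2D)$, and at most $1/2$ in modulus for $1/D\le|t|\le1/2$. So $\mathcal K$ has mass at most $D(\pi/4)^{2p}$ on the latter set. The functions $\psi_Q:=\one_{Q^*}*\mathcal K^{\otimes d}\ge0$ therefore satisfy
\[
\sum_{v\in G_P}\psi_Q(x+v/P)=1,\qquad \sum_Q\psi_Q\le2^d,\qquad
\psi_Q\ge1-dD(\pi/4)^{2p}\quad\text{on }Q.
\]
We choose $p=\cO(d\log R)$ such that $dD(\pi/4)^{2p}\le\eps/(8\sqrt N)$. The frequencies of $\psi_Q$ then have norm at most $\sqrt d\,pD\le\sqrt\rho\,P$. Define
\[
\Pi_Qh(x):=\sum_{v\in G_P}(\psi_Qh)(x+v/P).
\]
This is a convex combination of values of $h$. Since $\|g\|_\infty\le\sqrt N$, we obtain
\begin{equation}\label{eq:loc}
|\Pi_Qg-g|\le2(1-\psi_Q)\|g\|_\infty\le\eps/4\qquad\text{on }Q.
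\end{equation}
Jensen's inequality gives $\|\Pi_Qh\|_2^2\le P^d\int\psi_Qh^2$, and hence
\begin{equation}\label{eq:energy}
\mathbb E\,\|\Pi_Qh\|_2^2\le2^d\|h\|_2^2 .
\end{equation}
Finally, $\Pi_Qh$ has its frequencies in $P\Z^d$. Its coefficient at $Pk$ is $P^d\,\widehat{\psi_Qh}(Pk)$, which depends only on the $\hat h(k')$ with $|k'-Pk|\le\sqrt\rho\,P$.

\medskip
\emph{Step 3. Dyadic decomposition.} Let $\rho_j:=2^{-j}(1+1/d)\rho$, and let $J=\cO(\log R)$ be the largest index with $\rho_J\ge2\sqrt\rho$. For $0\le j<J$ let $H_j$ be the space of real trigonometric polynomials with frequencies $Pk$, $\rho_{j+1}<|k|\le\rho_j$. Let $H_J$ be defined in the same way with $|k|\le\rho_J$. Since $\rho+\sqrt\rho\le\rho_0$, we can write $\Pi_Qg=\sum_{j=0}^Jg_{Q,j}$ with $g_{Q,j}\in H_j$. By \eqref{eq:vol} and \eqref{eq:par}, the dimensions $K_j:=\dim H_j$ satisfy
\begin{equation}\label{eq:count}
M^dK_j\le8P^d\cdot2v_d\rho_j^d\le16e\,2^{-j}v_dR^d\le100\cdot2^{-j}N .
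\end{equation}

For $j<J$ we have $P(\rho_{j+1}-\sqrt\rho)\ge2^{-j-2}R$. So $g_{Q,j}$ does not change if we remove from $g$ all frequencies of norm at most $2^{-j-2}R$, and \eqref{eq:energy} gives $\mathbb E\|g_{Q,j}\|_2\le2^{d/2}2^{(j+2)s}R^{-s}$. For $j=J$ it gives $\mathbb E\|g_{Q,J}\|_2\le2^{d/2}$, and $2^{J+2}>\sqrt\rho$ implies $R^s\le2^{\cO(J+1)}$. With $\eps_j:=2^{-j}\eps/24$, we have in both cases
\begin{equation}\label{eq:level}
\mathbb E\,\|g_{Q,j}\|_2\le2^{\cO(d+j)}\eps_j .
\end{equation}

\medskip
\emph{Step 4. Quantization.} We expand $g_{Q,j}$ as in \eqref{eq:kashin}, with a system $(u_{j,i})_{i\le2K_j}$ in $H_j$ that does not depend on $Q$. We round the coefficients towards zero to integer multiples of $\delta_j:=\eps_j/(2\sqrt{K_j})$. This changes $g_{Q,j}$ by at most $\eps_j$ in $L_2$. The integers that occur are bounded in modulus by $Y_{Q,j}:=2c_*\|g_{Q,j}\|_2/\eps_j$.

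Let $\tilde g_Q$ be the sum over $j$ of the rounded expansions, and let $\tilde g:=\tilde g_Q$ on $Q$. The function $\Pi_Qg-\tilde g_Q$ has period $1/P$ in each variable and norm at most $\eps/12$. So the integral of its square over $Q$ is at most $P^{-d}(\eps/12)^2$. Together with \eqref{eq:par} and \eqref{eq:loc}, this yields
\begin{equation}\label{eq:tilde}
\|g-\tilde g\|_2\le\eps/4+\sqrt8\,\eps/12\le\eps/2 .
\end{equation}

We now count the bits. By \eqref{eq:level}, there are positive integers $b_j=\cO(d+j)$ with $\mathbb EY_{Q,j}\le2^{b_j-j-1}$. Then $Y_Q:=\sum_j2^{-b_j}Y_{Q,j}$ satisfies $\mathbb EY_Q\le1$. Let $t_Q\in\N_0$ be minimal with $2^{t_Q}>Y_Q$. From $t_Q\le1+\log(1+Y_Q)$ and $Y_Q\le M^d$ we get
\[
\mathbb E\,t_Q\le2\qquad\text{and}\qquad t^*:=\max_Qt_Q=\cO(d\log R).
\]
The integers that belong to $(Q,j)$ are smaller than $2^{b_j+t_Q}$ in modulus. Let $\phi_1,\dots,\phi_K$ be the list of the functions
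\[
\pm2^t\delta_ju_{j,i},\qquad 0\le j\le J,\quad1\le i\le2K_j,\quad0\le t<b_j+t^*,
\]
ordered such that $t-b_j$ is non-decreasing. The binary expansions of the integers give bit strings $\sigma^Q$ with
\begin{equation}\label{eq:bits}
\tilde g_Q=\sum_{i\le\lambda_Q}\sigma_i^Q\phi_i,\qquad\lambda_Q:=4\sum_{j=0}^JK_j(b_j+t_Q).
\end{equation}
By \eqref{eq:count}, their total length is at most $S:=400N\sum_j2^{-j}(b_j+2)$, and $N\le S=\cO(dN)$.

\medskip
\emph{Step 5. The network.} We check the hypotheses of Lemma~\ref{lem:var} with $I=M^d$. We have $S\le\nu$ if $C_1$ is large. For large $C_0$, the bound $\sum_jK_j\le(5\rho)^d$, together with \eqref{eq:rough} and \eqref{eq:par}, gives
\begin{align*}
K&\le\cO(d\log R)\,(5\rho)^d\le R^{d/100}\le N^{1/50}\le\kappa,\\
M^d\log S&\le8N(\sqrt d/\rho)^d\,\cO(d\log R)\le N\le S.
\end{align*}
Each $\phi_i$ is a sum of at most $K$ terms $\Re(c\,e(k\cdot x))$ with $|k|\le2R$ and $|c|\le2^{\cO(d\log R)}\le N^{\cO(1)}$. In particular, the functions $\tilde g_Q$ and their gradients are bounded by $N^{\cO(1)}$. If $q$ is a multiple of $M$, then $x$ and $\lfloor qx\rfloor/q$ lie in the same cube. So there is such a $q\le N^{\cO(1)}$ with $|\tilde g(x)-\tilde g(\lfloor qx\rfloor/q)|\le\eps/4$ on $[0,1)^d$.

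For $z\in G_q$, the cube that contains $z/q$ has the number $\sum_{i=1}^dM^{i-1}\lfloor z_iM/q\rfloor$. This is a sum of $d$ elementary functions. By \eqref{eq:bits} and Lemmas~\ref{lem:grid}(i) and~\ref{lem:var}, the map $z\mapsto\tilde g(z/q)$ is admissible. Lemma~\ref{lem:grid}(ii) with accuracy $\eps/4$ and \eqref{eq:tilde} complete the proof.
\end{proof}

\subsection{Sobolev classes}

We first determine the size of the network that is needed for the error $R^{-s}$. The lower bounds rest on two known estimates, valid for $W\ge\max\{d,2\}$ and $0<\eta<1/2$ with absolute constants. First, $\Upsilon_{d,1}^{W,L}$ can be covered by $\mathcal M$ balls of radius $\eta$ in $L_2([0,1]^d)$, where
\begin{equation}\label{eq:cov1}
\log\mathcal M=\cO\bigl(W^2L\,(L\log W+\log(1/\eta))\bigr),
\end{equation}
see \cite[Theorem~2.1]{OB}. Second, $\Upsilon_d^{W,L}$ has pseudo-dimension $\cO(W^2L^2\log(WL))$, see \cite{BHLM}. By \cite[Theorems~5 and~6]{Haussler}, the truncations of its elements to $[-U,U]$, $U\ge1$, can therefore be covered by $\mathcal M$ such balls, where
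\begin{equation}\label{eq:cov2}
\log\mathcal M=\cO\bigl(W^2L^2\log(WL)\log(U/\eta)\bigr).
\end{equation}

\begin{thm}\label{thm:size}
For $s>0$ there is $C\in\N$, depending only on $s$, such that the following holds for all $d\in\N$, $R\ge1$, $W\ge d+C$, and $L\ge C$.
\begin{itemize}
\item[(i)] If $W^2L^2\log W\ge(2d)^{C}N(R,d)$, then $E(W,L)\le\bigl(1+\frac1d\bigr)R^{-s}$.
\item[(ii)] If $W^2L^2\log W\le(2d)^{-C}N(R,d)$, then $E(W,L)\ge\bigl(1-\frac1{2d}\bigr)R^{-s}$.
\item[(iii)] If $W^2L^2\log(WL)\le(2d)^{-C}N(R,d)$, then $E^*(W,L)\ge\bigl(1-\frac1{2d}\bigr)R^{-s}$.
\end{itemize}
\end{thm}

\begin{proof}
We write $N=N(R,d)$, $n=W^2L^2\log W$, and $\delta=1/(2d)$.

\emph{Step 1.} We prove (i). Let $C_2\ge1$ be such that the networks of Proposition~\ref{prop:trig} have width at most $d+C_2w$ and depth at most $C_2\ell$. Put $w=\lfloor(W-d)/C_2\rfloor$ and $\ell=\lfloor L/C_2\rfloor$. For $C\ge16C_2$ we have $w,\ell\ge16$, $W\le3C_2dw$, and $L\le2C_2\ell$. Hence $n\le(2d)^{\cO(1)}w^2\ell^2\log w$, and the proposition applies if $C$ is large. Given $\|f\|_{W^s}\le1$, we apply it to the orthogonal projection $g$ of $f$ onto $V_R$, which satisfies $\|f-g\|_2\le R^{-s}$.

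\emph{Step 2.} We prove (ii). Let $\mathcal B$ be the $L_2$-unit ball of $V_R$. Then $R^{-s}\mathcal B$ lies in the unit ball of $W^s$. Suppose that $E(W,L)<(1-\delta)R^{-s}$. Then $R^{-s}\mathcal B$ is covered by $\mathcal M$ balls of radius $(1-\delta/2)R^{-s}$, with $\mathcal M$ from \eqref{eq:cov1} for $\eta=\delta R^{-s}/2$. Comparing volumes in $V_R$, we find $\log\mathcal M\ge\delta N/2$. On the other hand,
\[
\log(1/\eta)=\cO(\log N)=\cO\bigl(L\log W+\log(N/n)\bigr).
\]
Thus $N/n=\cO\bigl(d\,(1+\log(N/n))\bigr)$. For large $C$ this contradicts $N/n\ge(2d)^C$.

\emph{Step 3.} We prove (iii). Suppose that $E^*(W,L)<(1-\delta)R^{-s}$. By scaling, every $g\in\mathcal B$ is within $1-\delta$ of $\Upsilon_d^{W,L}$. Let $g$ be uniformly distributed in $\mathcal B$. Each point evaluation on $V_R$ has norm $\sqrt N$, so the mean of $g(x)^4$ is $3N^2/((N+2)(N+4))\le3$. Hence $\|g\|_4^4\le6$ on at least half of $\mathcal B$. Truncation at $U=10/\delta$ changes such a $g$ by at most $\|g^2\|_2/U\le\delta/4$, and truncation is a contraction in $L_2$. So half of $\mathcal B$ is covered by $\mathcal M$ balls of radius $1-\delta/2$, with $\mathcal M$ from \eqref{eq:cov2} for $\eta=\delta/4$. It follows that
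\[
\delta N/2-1\le\log\mathcal M=\cO\bigl(W^2L^2\log(WL)\log(2d)\bigr),
\]
which is again impossible for large $C$.
\end{proof}

By Lemma~\ref{lem:slow}, the factors $(2d)^{\pm C}$ have little effect on the error. This leads to the main result.

\begin{thm}\label{thm:main}
For $s>0$ there is a constant $C_s$, depending only on $s$, such that for all $d\in\N$, $W\ge d+C_s$, and $L\ge C_s$
\[
e^{-C_s\tau(n)}\,a_n\ \le\ E(W,L)\ \le\ e^{C_s\tau(n)}\,a_n,\qquad n:=W^2L^2\log W .
\]
In particular, with constants that depend only on $s$,
\begin{equation}\label{eq:order}
E(W,L)\asymp\begin{cases}
\Bigl(\dfrac{\log(1+d/\log n)}{\log n}\Bigr)^{s/2},&n\le2^d,\\[3mm]
d^{-s/2}\,n^{-s/d},&n\ge2^d .
\end{cases}
\end{equation}
The lower bounds also hold for $E^*(W,L)$ if $n$ is replaced by $W^2L^2\log(WL)$.
\end{thm}

\begin{proof}
Let $C$ be the constant of Theorem~\ref{thm:size}. We have $n\ge2d$, and we write $\tau=\tau(n)\ge1/d$. For the lower bound we take $R=r_d((2d)^Cn)$ in part (ii). Since $\tau(\cdot)$ is non-increasing, Lemma~\ref{lem:slow} gives $R\le(1+c\tau)^Cr_d(n)$, as required. The bound for $E^*$ follows from part (iii) in the same way.

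For the upper bound let $n':=(2d)^{-C}n$. Part (i) applies to every $1\le R<r_d(n')$, and $E(W,L)\le1$ holds trivially. Hence $E(W,L)\le(1+1/d)\,r_d(n')^{-s}$. If $n\ge(2d)^{2C}$, then $n'\ge\sqrt n\ge2d$ and $\tau(n')\le2\tau$. Lemma~\ref{lem:slow} gives $r_d(n)\le(1+2c\tau)^Cr_d(n')$, and the claim follows. If $n<(2d)^{2C}$, then $\tau\ge1/(2C)$, and Lemma~\ref{lem:slow} with $r_d(2d)=1$ gives $r_d(n)\le(1+c)^{2C}$. In this case $E(W,L)\le1$ is enough. Finally, \eqref{eq:order} follows from $\tau\le1$ and \eqref{eq:KMU}.
\end{proof}

\begin{rem}
By \eqref{eq:vol} and Stirling's formula, Theorem~\ref{thm:main} contains the asymptotic equality
\[
E(W,L)=(1+o(1))\Bigl(\frac{2\pi e}{d}\Bigr)^{s/2}\bigl(W^2L^2\log W\bigr)^{-s/d}
\qquad\text{as } d\to\infty \text{ and } (WL)^{1/d}\to\infty.
\]
If $L\le W^{2d}$, then $\log(WL)\le(2d)^2\log W$. By Lemma~\ref{lem:slow}, this formula and both bounds of Theorem~\ref{thm:main}, with $n=W^2L^2\log W$, then hold for unrestricted weights as well.
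\end{rem}

\begin{rem}\label{rem:riesz}
The basis used in \cite{SUV} contains the dilates of $\mathcal C(x)=\frac8{\pi^2}\sum_{j\text{ odd}}j^{-2}\cos(2\pi jx)$. It is conjectured there that the Riesz property in $W^s$ also fails for $1\le s<3/2$. This follows from a test vector of a kind familiar from the theory of dilation systems, cf.~\cite{HLS}. Let $\mathcal D$ be the set of divisors of the product of the first $r$ odd primes $p_1,\dots,p_r$, and let $h(x)=\sum_{k\in\mathcal D}k^{-s}\mathcal C(kx_1)$. For $m\in\mathcal D$ and $s\ge1$, the coefficient of $m^{-s}\cos(2\pi mx_1)$ in $h$ is
\[
\frac8{\pi^2}\sum_{j\mid m}j^{s-2}\ge\frac8{\pi^2}\prod_{p_i\mid m}\Bigl(1+\frac1{p_i}\Bigr).
\]
The average of the last product over $\mathcal D$ is $\prod_{i\le r}(1+1/(2p_i))$, which tends to infinity with $r$. Hence $\|h\|_{W^s}^2/\#\mathcal D\to\infty$, and there is no upper Riesz bound.
\end{rem}

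\subsection{Barron classes}

Once its largest terms are removed, a Barron function has a small Sobolev norm. This is Stechkin's classical argument. We compute the large terms one by one and apply Theorem~\ref{thm:main} to the rest.

\begin{thm}\label{thm:barron}
For $s>0$ there is a constant $C$, depending only on $s$, such that the following holds for all $d\in\N$, $W\ge Cd$, and $L\ge C\log W$. For every $f\in\BB^s([0,1]^d)$ there is $\cN\in\Upsilon_{d,1}^{W,L}$ with
\[
\|f-\cN\|_2\le C\,\frac{\log(WL)}{\sqrt{WL\log W}}\;a_n\,\|f\|_{\BB^s},\qquad n=W^2L^2\log W .
\]
\end{thm}

\begin{proof}
Let $\|f\|_{\BB^s}\le1$, $w=\lfloor W/C'\rfloor$, and $\ell=\lfloor L/C'\rfloor$, where $C'=C'(s)$ is fixed below. If $C$ is large compared with $C'$, then $w,\ell\ge16$, $w\ge d$, $\ell\ge\log w$, and $n\le\mu^{10}$. In particular, $\ell\log w\ge\log^2\mu$. We put
\[
T:=\Bigl\lceil\frac{\ell\log w}{\log^2\mu}\Bigr\rceil,\qquad m:=wT,\qquad\eps:=m^{-1/2}a_n .
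\]
Since $r_d(n)\le n$, we have $\eps\ge\mu^{-\cO(1)}$, with an exponent independent of $C'$. It is enough to reach the error $\cO(\eps)$.

Let $f_1$ consist of the terms of $f$ with $\max\{1,|k|\}^s|\hat f(k)|\ge1/m$. There are at most $m$ of them, and $\|f-f_1\|_{W^s}^2\le1/m$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:slow}, a network of width $\lfloor W/2\rfloor$ and depth $L-1$, with parameters in $[-1,1]$, approximates $f-f_1$ with error $\cO(\eps)$.

We drop from $f_1$ the terms with $|k|>\eps^{-1/s}$, at the cost of a uniform error $\eps$. A constant term is only a bias. For the other frequencies let $y_k:=q(k\cdot x+\|k\|_1)$, where $q=\lceil1/\eps\rceil$. Replacing each $e(k\cdot x)$ by $e(\lfloor y_k\rfloor/q)$ causes a total error of at most $2\pi\eps$. Since $y_k$ is uniformly distributed modulo one, all $y_k$ lie in $X_\gamma$ with $\gamma=\eps^2/m$, except on a set of measure at most $\eps^2$.

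Outside this set, Lemma~\ref{lem:digits} with $K=2$ computes $\Re\bigl(\hat f(k)e(\lfloor y_k\rfloor/q)\bigr)$ in $\cO(\log\mu)$ steps of size $\cO(1)$ and height $\mu^{\cO(1)}$. We treat $w$ terms at a time. This takes $\cO(T\log\mu)=\cO(\ell)$ steps, and the product of the heights is $2^{\cO(T\log^2\mu)}=w^{\cO(\ell)}$. Lemma~\ref{lem:net} with $U=1$ gives a network that approximates $f_1$ with error $\cO(\eps)$. For large $C'$ it has width at most $W/2$ and depth at most $L-1$. We run the two networks in parallel and add their outputs with one more layer.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Sobolev spaces}

Super-convergence goes back to Yarotsky \cite{Y18}. Shen, Yang, and Zhang \cite{SYZ} obtained the rate $(W^2L^2\log W)^{-s/d}$ for H\"older functions with $s\le1$. Bounded weights are treated by Ou and B\"olcskei \cite{OB} for Lipschitz functions, and in the recent work of Nagler \cite{Nagler} on optimal rates for H\"older classes of arbitrary smoothness. These results do not cover $W^s$, whose elements may concentrate their norm on small sets.

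For Sobolev spaces, Siegel \cite{Siegel} proved the rate $L^{-2s/d}$ at fixed width, and Yang \cite{Yang} proved $(WL)^{-2s/d}$ for all sufficiently large $W$ and $L$. Both deal with concentration by encoding sparse vectors, and Lemma~\ref{lem:var} serves the same purpose. They allow general integrability parameters, whereas we only consider $L_2$. In this case, Theorem~\ref{thm:main} gains the factor $(\log W)^{-s/d}$ over \cite{Yang} already for fixed $d$. Its main content, however, is the dependence on $d$. To our knowledge, the constants independent of $d$, the order in the range $n\le2^d$, and the leading constant are new.

It was observed in \cite{SUV} that, for fixed $\eps$ and $d\to\infty$, the width $\cO(d^{\gamma\eps^{-2/s}})$ with some constant $\gamma$ suffices for the error $\eps$. Since $N(R,d)=d^{\lfloor R^2\rfloor+o(1)}$ for fixed $R$, Theorem~\ref{thm:size} identifies the exponent. For large $d$, the smallest possible number of neurons is
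\[
WL=d^{\,\frac12\eps^{-2/s}+\cO(1)},
\]
with or without a bound on the weights, where $\cO(1)$ is bounded in terms of $s$ alone.

These gains have a price. The weights of our networks need high precision, and they depend discontinuously on $f$. The latter cannot be avoided for super-convergent rates \cite{DHM}. We also made no attempt to keep $C_s$ small. For unrestricted weights and $L>W^{2d}$, a gap between $\log W$ and $\log(WL)$ remains. It is the same gap as in the bounds on the pseudo-dimension in \cite{BHLM}.

\subsection{Barron spaces}

For $0<s<1$, fixed $d$, and depth of order $\log W$, the bound of \cite{SUV} is $W^{-1/2-s/d}$. Ma and Yang \cite{MY} recently proved the rate $S^{-1/2-s/d}$, up to logarithms, for all $s>0$ and in the uniform norm. Here $S\asymp WL$ is the number of non-zero parameters. They asked whether super-convergence occurs for Barron functions.

Theorem~\ref{thm:barron} shows that it does in $L_2$. For fixed $d$ it gives $(WL)^{-1/2-2s/d}$ up to logarithms. For fixed width, where the number of parameters is $S\asymp L$, it gives $S^{-1/2-2s/d}\log S$. For fixed $d$, our upper bounds also hold for the non-periodic classes of \cite{MY,Yang}: one multiplies an extension of $f$ by a smooth cut-off function, periodizes, and rescales.

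Unlike Theorem~\ref{thm:main}, the bound for Barron classes is not known to be sharp. The lower bound of \cite{MY} is $(WL)^{-1-2s/d}$ up to logarithms, and the correct exponent remains open.

\end{document}
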